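# The Price of Latent Classification Uncertainty: A Cube-Root Law for Structural Effects in Anchored Cognitive Diagnostic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Endogeneity-aware cognitive diagnostic models regress one block of binary latent attributes on a second block of $K$ attributes whose joint distribution is unrestricted. We ask how many subjects are needed to estimate the regression coefficients to Euclidean error $\delta$. We assume bounded parameters, a few single-attribute items (anchors) for each attribute, and complete-data Fisher information at least inverse polynomial in the number $d$ of attributes and covariates. Let $\tau^2$ bound the sum of the squared coefficients, each weighted by the misclassification rate of its attribute, and let $L=\log(d/\delta)$. A one-pass algorithm based on a new convex loss succeeds with $\exp\{O(L+(\tau L)^{2/3})\}$ subjects, without knowing the item parameters or estimating the $2^K$ profile probabilities. With information floor $K^{-3}$, we prove a matching minimax lower bound for tests made of identical anchors, and for every anchored test whose $Q$-matrix has bounded row and column sums. For the latter tests, with coefficients in $[-1,1]$ and fixed accuracy, the sample complexity is $\exp\{\Theta(K^{1/3}\log^{2/3}K)\}$. We also give an example with growing $K$ in which our estimator converges at nearly the root-$N$ rate while the posterior under a uniform Dirichlet prior is inconsistent.

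## 1 Introduction

Multidomain assessments are often collected to learn how impairments in one domain relate to those in another. In Parkinson's disease, for instance, one wants to know which non-motor traits are associated with a motor trait after adjustment for the others. None of these traits is observed. Each is inferred, with error, from a few ordinal items.

Cognitive diagnostic models (CDMs) describe such traits as binary attributes, linked to the items by a $Q$-matrix. Their identifiability has been studied extensively (Xu and Shang, 2018; Culpepper, 2019; Gu and Xu, 2021). Huang, Ouyang and Kang (2026) added a logistic regression of an endogenous attribute block on an exogenous block, obtaining the endogeneity-aware CDM (EACDM). They give the exogenous block a saturated distribution and sample over all latent profiles. In their application, the information criterion favoured more than four non-motor attributes. They stopped at four because larger models produced classes that seemed too sparsely populated for reliable structural estimation. This raises a question that identifiability does not answer. Must the latent classes be well populated, and if not, what determines the required sample size?

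Several lines of work bear on this question.

- Three-step methods correct a regression for classification error (Bolck, Croon and Hagenaars, 2004; Vermunt, 2010; Iaconangelo, 2017; Ma et al., 2026). Corrected scores do so without modelling the predictors (Nakamura, 1990; Huang and Wang, 2001; Buzas, 2009). This work treats the number of predictors as fixed.
- Gu and Xu (2023) let the number of attributes grow, in a long-test regime where the individual profiles can be recovered.
- Closest to our algorithm, Goel, Kane and Klivans (2019) apply a stochastic gradient method to a corrected exponential loss for Ising models with flipped or missing entries. Their bound is exponential in the $\ell_1$ norm of the coefficients, and hence in $K$ when the effects are dense. Ray Choudhury et al. (2026) use the exponential loss for logistic regression with missing covariates of unknown distribution. They study how the error depends on the missingness and the parameter radius.

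We determine the logarithm of the sample complexity up to a constant factor for two broad families of tests in which every attribute has anchor items. There are three contributions.

First, we construct a convex loss for logistic regression whose derivative has almost no high-frequency content, so that correcting it for misclassification is cheap. With bounded parameters and inverse-polynomial Fisher information, it needs $\exp\{O(K^{1/3}\log^{2/3}K)\}$ subjects at fixed accuracy. It needs only polynomially many if $\tau^2=O(\log K)$.

Second, we prove a lower bound of the same order in the exponent. It holds even when the measurement model is known.

Third, we show by example that the Dirichlet posterior can fail when the estimation problem itself is easy.

An exponent of the same form governs noisy population recovery, where the target is the probability of a single profile (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2017). Our lower bound borrows from that literature the use of polynomials that are very small near 1 (see also Borwein, Erdélyi and Kós, 1999). The problems are different, however. A regression coefficient is not a linear functional of the profile distribution, and both hypotheses in our lower bound must satisfy the logistic model exactly. Moreover, population recovery from erasures has polynomial sample complexity, whereas our lower bound already holds for erasures.

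Section 2 gives the model and the main results. Section 3 constructs the estimator, Section 4 compares it with the Bayesian analysis, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 Model Setup

### 2.1 Measurement Model for Ordinal Responses

A subject has endogenous attributes $\alpha^{(1)}\in\{0,1\}^{K_1}$ and exogenous attributes $\alpha^{(2)}\in\{0,1\}^{K_2}$. Given the attributes and covariates, the responses $Y_j\in\{0,\dots,M_j-1\}$, $j\le J$, are independent, with
$$
P(Y_j\le m\mid\alpha)=\Phi\Big(m-\beta_{j0}-\sum_k\beta_{jk}\alpha_k\Big),\qquad 0\le m\le M_j-2 .
$$
Here $\beta_{jk}>0$ if $q_{jk}=1$, and $\beta_{jk}=0$ otherwise. Each item belongs to one of the two blocks and loads only on attributes of that block.

An *anchor* of attribute $k$ is an item that loads on $k$ alone. Let $P_{k,a}$ be the joint law of the anchors of $k$ given $\alpha_k=a$. The *misclassification rate*
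$$
\varepsilon_k=\tfrac12\sum_y\min\{P_{k,0}(y),P_{k,1}(y)\}
$$
is the Bayes error for deciding $\alpha_k$ from its anchors under equal priors.

### 2.2 Structural Model

Let $Z\in[-1,1]^R$ be observed covariates, including an intercept. Put $x=(Z,\alpha^{(2)})$ and $\sigma(y)=1/(1+e^{-y})$. Given $x$, the endogenous attributes are independent, with
$$
P(\alpha^{(1)}_l=1\mid x)=\sigma(\eta_l^\top x),\qquad \eta_l=(\lambda_l,\gamma_l).
$$
The law $\pi^{(2)}$ of $\alpha^{(2)}$ is unknown and need not have full support. We observe $N$ independent copies of $(Y,Z)$. Write $d=R+K_1+K_2$.

### 2.3 Conditions and Sample Complexity

Fix $c_0$, and let $B\ge1$, $\kappa>0$ and $\tau\ge1$.

- **(C1)** $M_j\le c_0$, $|\beta_{j0}|\le c_0$, and all nonzero loadings lie in $[1/c_0,c_0]$.
- **(C2)** Every attribute has at least three anchors, or two anchors with at least three categories each.
- **(C3)** For every $l$, $\|\eta_l\|_\infty\le B$ and $E[\sigma'(\eta_l^\top x)\,xx^\top]\succeq\kappa I$.
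- **(C4)** For every $l$, $\sum_{k\le K_2}\varepsilon_k\gamma_{lk}^2\le\tau^2$.

For items with at least three categories, (C2) follows from the strict identifiability condition (A5) of Huang et al. (2026). The matrix in (C3) is the information that would be available if the attributes were observed. Condition (C4) names the quantity that governs the problem, and it always holds with $\tau^2=K_2B^2$.

Positive constants $c,C$ may change from line to line. They depend only on $c_0$ unless stated otherwise. Define
$$
\Psi(\tau,L)=\min\{\tau^2,\ (\tau L)^{2/3}\}.
$$

**Theorem 1 (Upper bound).** *Assume (C1)–(C4), and suppose it is known which items anchor each attribute. The item parameters, the rest of $Q$ and the law of $x$ are unknown. Let $0<\delta\le1$ and $L=\log\{dB/(\kappa\delta)\}$. If*
$$
N\ge (dB/\kappa)^C\,\delta^{-2}\exp\{C\,\Psi(\tau,L)\},
$$
*then the estimator of Section 3 satisfies $\max_l\|\hat\eta_l-\eta_l\|_2\le\delta$ with probability at least $0.9$.*

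Since $\Psi\le\tau^2$, the rate is root-$N$ with a constant polynomial in $dB/\kappa$ whenever $\tau^2=O(\log d)$. Almost all latent classes may then be empty in the sample. Under further conditions the anchors need not be known either.

**Proposition 1 (Unknown $Q$, $K_1$ and $K_2$).** *Assume (C1), (C2) and $M_j\ge3$ for all $j$, and suppose the block of each item is known. Let $s\ge2$. Suppose each item loads on at most $s$ attributes, and each configuration of at most $s$ attributes in a block has probability at least $c_1>0$. Then $K_1$, $K_2$ and all anchor sets can be recovered, up to labels within blocks, with probability at least $0.9$. This takes $C(c_0,c_1,s)\log J$ subjects and time $J^{O(s)}$.*

For the converse, call an attribute *$\varepsilon$-confusable* if switching it changes the law of the responses by at most $1-\varepsilon$ in total variation, whatever the other attributes are.

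**Theorem 2 (Lower bound).** *There are absolute constants $c,C$ with the following property. Fix any measurement model, with $R=1$, and let $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. Suppose the exogenous block contains an even number $n$ of $\varepsilon$-confusable attributes, no two of which share an item. Choose an odd number $n'$ of other exogenous attributes. Put $\tau_0^2=\varepsilon n$ and $L_0=\log(\sqrt{n'}/\delta)$, and assume $L_0\ge C$. Then there are two structural models such that:*

1. *both have full support and satisfy (C3) with $B=1$ and $\kappa=c/d^2$;*
2. *in both, the coefficients outside the $n$ confusable attributes have Euclidean norm at most $3\delta$;*
3. *their vectors $\gamma_1$ are at distance $3\delta$;*
4. *the laws of the data are within total variation $1/4$ whenever*
$$
N\le c\,n'\delta^{-2}\exp\{c\,\Psi(\tau_0,L_0)\}.
$$

With $n'=1$, the two models differ in a single coefficient, which is $0$ in one and $3\delta$ in the other. Thus deciding whether one attribute has any effect can require $\exp(c\tau_0^{2/3})$ subjects, however well that attribute is measured. The difficulty lies in adjusting for the other attributes.

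To combine the bounds, take $R=1$, $K_1\le K_2=K$, $B=1$ and $\kappa=K^{-3}$. For a given test, let $N^*$ be the smallest $N$ at which some estimator achieves $\max_l\|\hat\eta_l-\eta_l\|_2\le\delta$ with probability at least $2/3$, uniformly over the structural models specified below.

**Corollary 1 (Cube-root law).** *Assume (C1) and (C2). Let $K$ be sufficiently large, $0<\delta\le1/3$ and $L=\log(K/\delta)$.*

*(a) Suppose the test consists of equally many identical anchors per attribute, with misclassification rate $\varepsilon$, and let $1\le\tau^2\le\varepsilon K$. Over the models satisfying (C3) and (C4),*
$$
\log N^*\asymp L+(\tau L)^{2/3}.
$$

*(b) Suppose instead that all row and column sums of $Q$ are at most $s$. Over the models satisfying (C3), with constants that also depend on $s$,*
$$
\log N^*\asymp L+K^{1/3}L^{2/3}.
$$

*Both statements hold whether or not the item parameters are known.*

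In case (a), a sample size polynomial in $K/\delta$ suffices if and only if $\tau^2=O(L)$.

This also gives a threshold for test length. Let $\mathcal C$ be the Chernoff information of one anchor, and use $r\sim\varrho\log K/\mathcal C$ anchors per attribute. Chernoff's theorem gives $\varepsilon=K^{-\varrho+o(1)}$. For fixed $\delta$ and arbitrary coefficients in $[-1,1]$, $N^*$ is polynomial in $K$ if $\varrho>1$, whereas $\log N^*=K^{(1-\varrho)/3+o(1)}$ if $0<\varrho<1$.

## 3 Estimation

### 3.1 Loss Specification

Fix one endogenous attribute $A$, with coefficient vector $\eta$, and write $y=\theta^\top x$. The function $e^{ity}$ is a product over the attributes. It therefore has an unbiased estimator based on the responses, with second moment at most $\exp(C\tau^2t^2)$. Low frequencies are cheap and high frequencies are expensive. We seek a valid loss that uses essentially only low frequencies.

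Call an integrable random variable $W$ *balanced* if $Ef(-W)=E[e^{-W}f(W)]$ for all $f\ge0$. This is the symmetry of log-likelihood ratios familiar from coding theory (Richardson and Urbanke, 2008). Put
$$
u(y)=E\,\sigma(-y-W),\qquad \varphi(t)=Ee^{itW}.
$$
Then $u$ is positive and decreasing, and $u(-y)=E[e^{-W}\sigma(y+W)]=e^yu(y)$. Hence the convex loss $E_W\log\{1+e^{-(2A-1)y-W}\}$ has derivative
$$
(1-A)u(-y)-Au(y)=\{u(y)+u(-y)\}\{\sigma(y)-A\}. \tag{1}
$$
This is the logistic score multiplied by a weight of at least $u(0)$. Every balanced $W$ thus gives a valid loss. The following choice is the key to Theorem 1.

**Lemma 1.** *For $a>0$ and $0<b\le1$, let $W$ be compound Poisson with jump intensity*
$$
\rho(w)=2a\,\sigma(w)h(w),\qquad h(w)=\Big\{\frac{\sin(bw/4)}{bw/4}\Big\}^4,
$$
*and let $\Lambda=\int\rho$. Then $W$ is balanced, $\Lambda\le11a/b$, $E|W|\le32a/b^2$, and*
$$
|\varphi(t)|=e^{-\Lambda}\ \text{ for } t\ge b,\qquad u(0)\ge\tfrac12e^{a-\Lambda}.
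$$

The frequencies above $b$ are smaller than the signal $u(0)$ by a factor of order $e^{-a}$, so they can be discarded when $a\asymp L$. The total cost is then $\exp\{O(L/b+\tau^2b^2)\}$. Optimizing over $b$ gives the exponent $(\tau L)^{2/3}$.

### 3.2 Algorithm

We may assume $\tau^2\le dB^2$. Split the sample into parts of sizes $N_0$ and $N_1$, specified in the proof.

**Step 1. Calibrate the anchors.** Keep at most $\lceil C\log(dB)\rceil$ anchors per attribute. Estimate their class-specific laws from the first part of the sample, as in Lemma S1.

**Step 2. Form unbiased proxies.** Let $\chi_k\in\{0,1\}$ be the maximum likelihood classification of attribute $k$ from its anchors, under the estimated laws. Let $e_{k0},e_{k1}$ be its error probabilities under those laws when $\alpha_k=0,1$. Put
$$
\hat\varepsilon_k=\frac{e_{k0}+e_{k1}}2,\qquad \xi_k=\frac{\chi_k-e_{k0}}{1-2\hat\varepsilon_k}.
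$$
Write $\xi_A$ for the proxy of $A$. From now on, $k$ indexes the coordinates of $x$, with $\xi_k=x_k$ and $\hat\varepsilon_k=0$ for covariates. Define
$$
\Theta=\Big\{\theta:\|\theta\|_\infty\le B,\ \sum_k\hat\varepsilon_k\theta_k^2\le3\tau^2\Big\},\qquad V=\frac{6\tau^2}{\min_k(1-2\hat\varepsilon_k)^2}.
$$

**Step 3. Choose the loss.** If $\tau^2\le L$, take $W\sim N(V/2,V)$, which is balanced, with $b=\infty$ and $u_0=\frac12e^{-E|W|}$. Otherwise take $W$ from Lemma 1, with $a=5L$, $b=(L/\tau^2)^{1/3}$ and $u_0=\frac12e^{a-\Lambda}$. Put $\omega=\kappa u_0/(3dB)$.

**Step 4. Update the structural coefficients.** For a subject and a current value $\theta$, define
$$
(E_k(t),F_k(t))=\begin{cases}\big(1+(e^{it\theta_k}-1)\xi_k,\ \ \xi_ke^{it\theta_k}\big)&\text{for an attribute},\\ \big(e^{it\theta_kx_k},\ \ x_ke^{it\theta_kx_k}\big)&\text{for a covariate},\end{cases}
$$
and let $D_k(t)=F_k(t)\prod_{j\ne k}E_j(t)$. Draw $t\sim\mathrm{Exp}(1)$ and set
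$$
U_k^\pm=\frac{\xi_k}2-1\{t\le b\}\,\frac{e^t\,\mathrm{Im}\{\varphi(t)D_k(\pm t)\}}{\sinh\pi t},\qquad g_k=(1-\xi_A)U_k^--\xi_AU_k^+ .
$$
Start at $\theta=0$. For the $i$th subject of the second part, replace $\theta$ by the Euclidean projection of $\theta-2g/\{\omega(i+1)\}$ onto $\Theta$. Return the last iterate. Do this for each endogenous attribute.

Each update takes $O(d)$ elementary operations, one evaluation of $\varphi$ (a one-dimensional integral) and one projection (a search for a scalar Lagrange multiplier). Step 2 enumerates only $(dB)^C$ anchor patterns. No sum over latent profiles occurs.

## 4 Comparison with the Bayesian Analysis

Huang et al. (2026) place a uniform Dirichlet prior on $\pi^{(2)}$. When the profiles far outnumber the subjects, this prior in effect declares the attributes independent.

Consider $R=K_1=1$ and $K_2=K=\lceil\log^2N\rceil$. The test has three anchors per attribute, all with the same fixed parameters. The exogenous attributes are fair coins, and are independent except that the first two have correlation $1/2$. The true linear predictor is $\alpha^{(2)}_1$, with coefficient vector $\eta^*$.

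**Proposition 2.** *In this example, fix the measurement model at its true value. Use independent priors $\pi^{(2)}\sim\mathrm{Dirichlet}(1,\dots,1)$ and $\eta\sim N(0,I)$. There is $r>0$ such that the posterior probability of $\{\|\eta-\eta^*\|_1\le r\}$ tends to zero in probability.*

Here $\tau$, $B$ and $\kappa$ are constants, so Theorem 1 gives $\ell_1$ error at most $(\log N)^C/\sqrt N$ with probability $0.9$. Sparse classes defeat this posterior, although the coefficients are easy to estimate.

## 5 Discussion

The results have several limitations. First, the upper bound needs anchors. It does not cover all matrices satisfying the generic condition (A5′) of Huang et al. (2026), which is the condition they checked in their application. Second, the bounds match only up to constants in the exponent, and the matching statement uses a polynomially small $\kappa$. We have neither optimized the constants nor studied the algorithm numerically. Third, the lower bound is a worst case over $\pi^{(2)}$. It measures the cost of leaving this distribution saturated, and a correct parametric model for it may avoid that cost.

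The analysis of Step 4 uses only bounded, conditionally independent, unbiased proxies, and the lower bound is proved for erasures. The law in Corollary 1(a) therefore also holds for ordinary logistic regression with binary covariates that are missing independently at a known rate $\varepsilon\le1/2$.

# Supplementary Material

## S1 Proofs of the upper bounds

### S1.1 Proof of Lemma 1

We have $\rho(w)+\rho(-w)=2ah(w)$ and $h(w)\le\min\{1,(4/bw)^4\}$. Hence
$$
\Lambda=a\int h\le 11a/b,\qquad E|W|\le a\int|w|h(w)\,dw\le32a/b^2 .
$$
The function $h$ is the characteristic function of a sum of four independent uniform variables on $[-b/4,b/4]$. Fourier inversion gives $\int h(w)\cos(tw)\,dw=0$ for $t\ge b$. For such $t$,
$$
\log|\varphi(t)|=a\int h(w)\{\cos(tw)-1\}\,dw=-\Lambda .
$$

Write $\rho(w)=e^{w/2}\rho_0(w)$, where $\rho_0(w)=ah(w)\,\mathrm{sech}(w/2)$ is even. The law of $W$ is $e^{-\Lambda}e^{w/2}\nu(dw)$, where $\nu=\sum_{j\ge0}\rho_0^{*j}/j!$ is symmetric. So $W$ is balanced.

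The Fourier transform of $\nu$ is $\exp\hat\rho_0$, and $\hat\rho_0$ is real. The probability density $\mathrm{sech}(\pi t)$ has characteristic function $\mathrm{sech}(w/2)$. By Fubini's theorem and Jensen's inequality,
$$
2e^{\Lambda}u(0)=\int\mathrm{sech}(w/2)\,\nu(dw)=\int\mathrm{sech}(\pi t)\,e^{\hat\rho_0(t)}dt\ge\exp\Big\{a\int h(w)\,\mathrm{sech}^2(w/2)\,dw\Big\}.
$$
On $[-1,1]$ we have $h\ge0.9$ and $\mathrm{sech}^2(w/2)\ge0.7$, so the last integral exceeds 1. ∎

### S1.2 Calibration

**Lemma S1.** *Assume (C1)–(C3), and let $\zeta\le\kappa^C$. With $N_0\ge\kappa^{-C}\zeta^{-2}\log(dB)$ subjects, all class-specific laws of the retained anchors can be estimated by probability vectors with entrywise error at most $\zeta$, with probability at least $0.95$.*

*Proof.* By (C3), $\kappa\le1/4$, and every attribute has prevalence $p$ with $p(1-p)\ge\kappa$. For an exogenous attribute, apply (C3) to the linear form $\alpha_k-p$. For an endogenous attribute, use $p(1-p)\ge E\sigma'(\eta_l^\top x)\ge\kappa$.

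By Hoeffding's inequality and a union bound, it suffices to recover the laws from tables of at most three anchors, with errors magnified by at most $\kappa^{-C}$.

*At least three anchors.* We use classical moment formulas (Lazarsfeld and Henry, 1968). Let $X_j=1\{Y_j\ge1\}$, and let $d_j\ge c$ be the difference between its two class means. The mixed central moments are
$$
m_{ij}=p(1-p)d_id_j,\qquad m_{123}=p(1-p)(1-2p)d_1d_2d_3 .
$$
With $r=m_{123}/\sqrt{m_{12}m_{13}m_{23}}$, these give
$$
1-2p=\frac r{\sqrt{r^2+4}},\qquad d_1^2=\frac{m_{12}m_{13}}{m_{23}\,p(1-p)},
$$
and likewise $d_2$. For any anchor $j$, choose $i\in\{1,2\}\setminus\{j\}$. The two class probabilities of $\{Y_j=m\}$ differ by $\mathrm{Cov}(1\{Y_j=m\},X_i)/\{p(1-p)d_i\}$. Together with the marginal law of $Y_j$, this determines both. All denominators and radicands are at least $\kappa^C$, which gives the required stability. The plug-in vectors sum to one, and they are positive because the true probabilities are at least $c$.

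*Two anchors with at least three categories.* Merge the categories from 2 upward. Let $f(\mu)\in\mathbb R^3$ be the category probabilities at probit mean $\mu$. For $v\ne0$,
$$
\frac{d}{d\mu}v^\top f(\mu)=-\Phi'(\mu)\{(v_0-v_1)+(v_1-v_2)e^{\mu-1/2}\}.
$$
Either $v^\top f$ is a nonzero constant or this derivative has at most one zero. By Rolle's theorem, $v^\top f$ has at most two zeros, and if it has two, both are simple. In particular, three vectors $f(\mu)$ with distinct $\mu$ are linearly independent.

The joint table of the two anchors has rank two, with second singular value at least $c\kappa$. Its unit left null vector $v$ is therefore recovered, up to sign, with errors magnified by at most $C/\kappa$. The two class means of the first anchor are the zeros of $v^\top f$, the smaller belonging to class 0. By compactness, the derivative at these zeros is bounded away from zero. A small change in $v$ thus moves them by at most $C$ times that change. The second anchor is treated symmetrically. ∎

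### S1.3 Proof of Theorem 1

**Reduction to exact proxies.** Apply Lemma S1 with $\zeta=N_1^{-1/2}(dB/\kappa)^{-C}$, so that $N_0\le(dB/\kappa)^CN_1$. Condition on a successful calibration.

Consider the *fitted model*, in which $(Z,\alpha)$ has its true law and the retained anchors follow their estimated laws. The squared Hellinger distance between the true and fitted laws of the $N_1$ remaining subjects is at most $CN_1\zeta^2d\log(dB)\le10^{-4}$. At a cost of $0.01$ in probability, we may work under the fitted model. Goel et al. (2019) use the same device for an unknown missingness rate.

Each anchor has Bhattacharyya coefficient at most $1-c$. So if anchors of an attribute were discarded in Step 1, those retained have misclassification rate at most $1/(dB^2)$. By the choice of $\zeta$, it follows in all cases that $\hat\varepsilon_k\le\varepsilon_k+2/(dB^2)$. Hence $\eta\in\Theta$. Also $1-2\hat\varepsilon_k\ge c$, so the proxies are bounded by $C$ and $V\le C\tau^2$.

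Given $(A,x)$, the proxies are independent, with means $A$ and $x_k$. Moreover $\mathrm{Var}(\xi_k\mid A,x)\le2\hat\varepsilon_k/(1-2\hat\varepsilon_k)^2$. Therefore
$$
\sum_k\theta_k^2\,\mathrm{Var}(\xi_k\mid A,x)\le V\qquad(\theta\in\Theta).\tag{2}
$$

**Mean of the gradient.** The identity $\sigma(y)=\frac12+\int_0^\infty\sin(ty)/\sinh(\pi t)\,dt$ and the finiteness of $E|W|$ give
$$
u(y)=\frac12-\int_0^\infty\frac{\mathrm{Im}\{\varphi(t)e^{ity}\}}{\sinh\pi t}\,dt .
$$
Let $u_b$ be the same expression with the integral stopped at $b$. Because the attributes are binary, $E[D_k(t)\mid A,x]=x_ke^{ity}$. Hence
$$
E[g\mid A,x]=x\{(1-A)u_b(-y)-Au_b(y)\}.
$$
Put $\Delta=\sqrt d\,\sup|u-u_b|$ and $y^*=\eta^\top x$. By (1), $Eg$ is within Euclidean distance $\Delta$ of
$$
E\big[x\{u(y)+u(-y)\}\{\sigma(y)-\sigma(y^*)\}\big].
$$

We have $u(y)+u(-y)\ge u(0)\ge u_0$. In the Gaussian case the last inequality follows from $\sigma(-w)\ge e^{-|w|}/2$ and Jensen's inequality. Since $\sigma'(y^*+s)\ge\sigma'(y^*)e^{-|s|}$,
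$$
(y-y^*)\{\sigma(y)-\sigma(y^*)\}\ge\frac{\sigma'(y^*)(y-y^*)^2}{1+|y-y^*|}.
$$
Now $|y-y^*|\le2dB$, so (C3) yields
$$
\langle Eg,\theta-\eta\rangle\ge\omega\|\theta-\eta\|_2^2-\Delta\|\theta-\eta\|_2\ge\frac\omega2\|\theta-\eta\|_2^2-\frac{\Delta^2}{2\omega}.\tag{3}
$$

**Second moment.** Let $\|\cdot\|_*$ denote the $L^2$ norm given $(A,x)$, at fixed $t$. Then
$$
\|E_k(t)\|_*^2=1+|e^{it\theta_k}-1|^2\,\mathrm{Var}(\xi_k\mid A,x).
$$
By (2) and independence, any product of distinct $E_k(t)$ has norm at most $e^{Vt^2/2}$. We also have $|F_k|\le C$ and $|E_k'|,|F_k'|\le CB$. The product rule gives $\|D_k'(t)\|_*\le CdBe^{Vt^2/2}$.

Since $D_k(0)=\xi_k$ is real and $|\mathrm{Im}\,\varphi(t)|\le tE|W|$, for $0\le t\le b$ we obtain
$$
\|\mathrm{Im}\{\varphi(t)D_k(\pm t)\}\|_*\le Ct\,(E|W|+dB\,\Gamma),\qquad \Gamma=\sup_{0\le t\le b}|\varphi(t)|e^{Vt^2/2}\ge1 .
$$
The integral $\int_0^\infty e^tt^2/\sinh^2(\pi t)\,dt$ is finite. Therefore
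$$
E\|g\|_2^2\le G^2:=Cd\,(E|W|+dB\,\Gamma)^2 .
$$

**Convergence.** We use the step-size argument of Lacoste-Julien, Schmidt and Bach (2012). Let $r_i$ be the mean squared error before update $i$. Projection onto $\Theta$ does not increase the distance to $\eta$, so (3) gives
$$
r_{i+1}\le\frac{i-1}{i+1}r_i+\frac{2\Delta^2}{\omega^2(i+1)}+\frac{4G^2}{\omega^2(i+1)^2}.
$$
Multiplying by $i(i+1)$ and summing,
$$
E\|\hat\eta-\eta\|_2^2\le\frac{\Delta^2}{\omega^2}+\frac{4G^2}{\omega^2N_1}.\tag{4}
$$

If $\tau^2\le L$, then $\Delta=0$, $\Gamma=1$, $E|W|\le C\tau^2$ and $1/u_0\le e^{C\tau^2}$.

If $\tau^2>L$, then $\tau^2b^2=L/b=(\tau L)^{2/3}$ and $1/b\le dB$. By Lemma 1, $E|W|\le(dB)^C$, and both $\Gamma$ and $1/u_0$ are at most $\exp\{C(\tau L)^{2/3}\}$. Since $\sinh\pi t\ge t^2$, we also have $\Delta\le\sqrt d\,e^{-\Lambda}/b$. Using $e^L=dB/(\kappa\delta)\ge12$,
$$
\frac\Delta\omega\le\frac{6d^{5/2}B^2}{\kappa}\,e^{-5L}\le\frac\delta{10\sqrt d}.
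$$

In both cases $G^2/\omega^2\le(dB/\kappa)^Ce^{C\Psi(\tau,L)}$. Take $N_1=\lceil400dG^2/(\omega\delta)^2\rceil$. The right side of (4) is then at most $\delta^2/(50d)$. By Markov's inequality and a union bound, all $K_1$ estimates are within $\delta$ except with probability $0.02$. The total failure probability is at most $0.05+0.01+0.02<0.1$. ∎

### S1.4 Proof of Proposition 1

We use rank tests, in the spirit of Gu (2025). Work within one block and merge every item to three categories. For an item $j$ and a set $S$ of at most $s$ other items, consider the two-way table of $Y_j$ against $Y_S$.

- If $j$ loads on no attribute, every such table has rank one.
- If $j$ is an anchor, every such table has rank at most two. Taking $S$ to be another anchor of the same attribute gives rank two.
- If $j$ loads on two or more attributes, let $S$ contain one anchor of each. The table is $T_j\,\mathrm{diag}(\pi)\,T_S^\top$, where $\pi$ is the law of these attributes and $T_j,T_S$ are conditional probability matrices. The Kronecker product $T_S$ has full column rank. Item $j$ has at least three distinct means, so $T_j$ has rank three by the proof of Lemma S1. Hence the table has rank three.

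The anchors are thus the items whose maximal rank is two.

Next take two anchors $i,j$, and tabulate $(Y_i,Y_j)$ against pairs of other items. If $i$ and $j$ measure the same attribute, the rank is always at most two. Otherwise, a second anchor of each attribute gives rank four.

By compactness, the nonzero singular values of all the witnessing tables are at least $c(c_0,c_1,s)$. There are $J^{O(s)}$ tables, each of bounded size. Hoeffding's inequality shows that thresholding their empirical singular values makes every decision correctly with the stated sample size. The anchor classes give $K_1$ and $K_2$. ∎

## S2 Proofs of the lower bounds

Constants in Sections S2.1 and S2.2 are absolute. For a polynomial or series $f$, let $|f|_1$ be the sum of the absolute values of its coefficients.

### S2.1 Two lemmas

Fix integers $\ell,m\ge1$ and put $D=8m^2$. For real Laurent series $f=\sum_sf_sz^s$, define
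$$
\|f\|=\sum_s|f_s|\max(1,e^s)\,e^{|s|/D}.
$$
The weight is submultiplicative, so the series of finite norm form a Banach algebra. The first lemma constructs an element that is very flat at value 0 at $z=1$, and very flat at value 1 at $z=e$.

**Lemma S2.** *There is a polynomial $P$ of degree at most $\ell D$, divisible by $(z-1)^{\ell m}$, with $|P|_1\le17^\ell$. There are also series $H,H_-,H_+$ of norm at most $C^\ell$ such that*
$$
H(z)=P(1/z)H_-(z),\qquad 1-H(z)=P(z/e)H_+(z).
$$

*Proof.* Put $r=m-1$ and $n_j=8(1+j^2)\le D$ for $0\le j\le r$. Let $w_j$ be the Lagrange weights satisfying $f(0)=\sum_jw_jf(n_j)$ for all polynomials $f$ of degree less than $m$. Thus
$$
w_j=\prod_{i\ne j}\frac{1+i^2}{i^2-j^2}.
$$
The numerator is at most $r!^2(\sinh\pi/\pi)/(1+j^2)$. The denominator has absolute value $r!^2$ for $j=0$, and $(r-j)!(r+j)!/2\ge r!^2/2$ for $j\ge1$. Hence $|w_j|\le7.4/(1+j^2)$ and $\sum_j|w_j|\le16$.

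The coefficients of $p(z)=1-\sum_jw_jz^{n_j}$ annihilate all polynomials of degree less than $m$. So $(z-1)^m$ divides $p$. Set $P=p^\ell$.

Let $p_-(z)=p(1/z)$ and $p_+(z)=p(z/e)$. Both have norm at most $1+16e$. Furthermore,
$$
\|(1-p_-)(1-p_+)\|\le e\sum_{i,j}|w_iw_j|\,e^{-n_j}\max(1,e^{n_j-n_i})\le256e^{-7}<\tfrac12 .
$$
Therefore $1-(1-p_-)(1-p_+)=p_-+p_+(1-p_-)$ has an inverse $q$ with $\|q\|\le2$. Expand
$$
1=\{p_-q+p_+(1-p_-)q\}^{2\ell}
$$
by the binomial theorem. Let $H$ be the sum of the terms in which the first summand has exponent at least $\ell$. These terms contain the factor $p_-^\ell$, and the others contain $p_+^\ell$. All the resulting series have norm at most $C^\ell$. ∎

For even $n$, define a Markov kernel $\mathcal K$ as follows. Given $s$, draw a uniform vector in $\{0,1\}^n$ with $n/2+s$ ones. Then erase each entry independently with probability $\varepsilon\le1/2$. We identify a Laurent polynomial with the signed measure of its coefficients.

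**Lemma S3.** *Suppose $f$ has exponents in an integer interval $[s_0,s_0+D']\subset[-n/4,n/4]$ and is divisible by $(z-1)^k$, where $1\le k\le n/4$. Then*
$$
|\mathcal Kf|_1\le|f|_1\big(CD'/\sqrt{k\varepsilon n}\big)^k .
$$

*Proof.* The numbers of unerased ones and zeros are sufficient for $s$. Their generating function is $X^{n/2+s}Y^{n/2-s}$, where $X=\varepsilon+(1-\varepsilon)z_1$ and $Y=\varepsilon+(1-\varepsilon)z_0$.

Write $f=z^{s_0}(z-1)^kq(z)$. The polynomial quotient of $z^j$ by $(z-1)^k$ has nonnegative coefficients summing to $\binom jk$. Hence $|q|_1\le\binom{D'}k|f|_1$. The generating function of the counts under $\mathcal Kf$ is
$$
X^{n/2+s_0}\,Y^{n/2-s_0-D'}\,(X-Y)^k\cdot Y^{D'-k}q(X/Y).
$$
The first two exponents are at least $kr$, where $r=\lfloor n/(4k)\rfloor\ge n/(8k)$. Since $|\cdot|_1$ is submultiplicative and $|X|_1=|Y|_1=1$,
$$
|\mathcal Kf|_1\le|q|_1\,|(X-Y)X^rY^r|_1^k .
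$$
Finally, $|(X-Y)X^rY^r|_1\le2|(z_1-1)X^r|_1$. By unimodality, the right side is four times the largest $\mathrm{Bin}(r,\varepsilon)$ probability, so it is at most $C/\sqrt{r\varepsilon}$. The bound $\binom{D'}k\le(eD'/k)^k$ completes the proof. ∎

### S2.2 Proof of Theorem 2

**The two models.** Call the $n$ confusable attributes *confounders* and the $n'$ chosen attributes *targets*. Let $S$ be a signed sum of the confounders with equally many plus and minus signs. Let $T$ be a signed sum of the targets with one more plus sign than minus signs. After complementing the confounders that have a minus sign, the number of ones among the confounders is $n/2+S$.

In both models $T\in\{0,1\}$, and the exogenous profile is uniform given $(S,T)$. Put $A=\alpha_1^{(1)}$, and give all other endogenous attributes zero coefficients. Let $\vartheta=3\delta/\sqrt{n'}=3e^{-L_0}$.

Take $H$ from Lemma S2, with $\ell$ and $m$ to be chosen. Let $M=\max(1,\|H\|)$, and let $\bar H$ be the series with coefficients $|H_s|$. Define
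$$
F=(1+z)\sum_{i\ge0}\Big(\frac{\bar H}{2M}\Big)^i,\qquad \tilde F=F-(1-e^{-\vartheta})HF .
$$
Then $\|F\|\le C$, all $F_s\ge0$, and $F_0,F_1\ge1$. The geometric series also gives $|(HF)_s|\le2MF_s$. If
$$
M\vartheta\le1/4,\tag{5}
$$
it follows that $|\tilde F_s-F_s|\le2M\vartheta F_s\le F_s/2$.

For $|s|\le n/4$, define unnormalized laws of $(T,S,A)$ by
$$
\mu(T,s,A)=F_se^{sA},\qquad \tilde\mu(0,s,A)=F_se^{sA},\qquad\tilde\mu(1,s,A)=\tilde F_se^{(s+\vartheta)A}.
$$
Their total masses lie in $[1,C]$, and $|\tilde\mu-\mu|\le CM\vartheta\,\mu$. After normalization, they are exact logistic models with linear predictors $S$ and $S+\vartheta T$. This proves claims 2 and 3.

**Fisher information.** In both models, each value $(S,T)\in\{0,1\}^2$ has probability at least $c$, and all linear predictors are bounded by 2 there. The four corresponding sets of profiles have comparable sizes. Every information matrix therefore dominates $cE_\nu[xx^\top]$, where $\nu$ is uniform on their union.

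For each attribute $k$, a constant fraction of this union is covered by disjoint pairs of profiles that differ only in coordinate $k$. Hence $E_\nu(\theta^\top x)^2\ge c\theta_k^2$. The intercept satisfies $|\theta_0|\le|E_\nu\theta^\top x|+\sum_k|\theta_k|$. Together these give
$$
\|\theta\|_2^2\le Cd^2E_\nu(\theta^\top x)^2,
$$
which is (C3). Mixing both profile laws with a sufficiently small multiple of the uniform law gives full support. It changes this bound and those below only by constant factors. This proves claim 1.

**Reduction to erasures.** Reveal all attributes except the confounders. The items loading on different confounders form disjoint, conditionally independent groups. By confusability, the two possible laws of group $k$ can be written as $\varepsilon R_k+(1-\varepsilon)R_{k,a}$, $a=0,1$, for probability laws $R_k,R_{k,0},R_{k,1}$.

The responses can therefore be simulated from the revealed attributes and an $\varepsilon$-erased copy of the confounders. It suffices to compare $\mathcal K\mu$ and $\mathcal K\tilde\mu$, where $\mathcal K$ acts on $s$ and leaves $(T,A)$ unchanged.

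**Distance between the models.** The difference $\tilde\mu-\mu$ vanishes for $T=0$. For $T=1$, its parts with $A=0$ and $A=1$ are the restrictions to $|s|\le n/4$ of
$$
-(1-e^{-\vartheta})\,(HF)(z)\qquad\text{and}\qquad(e^\vartheta-1)\,\{(1-H)F\}(ez).
$$
By Lemma S2, these have the forms $P(1/z)\sum_sg_sz^s$ and $P(z)\sum_sg_sz^s$. In each case $\sum_s|g_s|e^{|s|/D}\le C^\ell\vartheta$.

Suppose that
$$
\ell m^3\le c_2\tau_0^2\tag{6}
$$
for a small constant $c_2\le1/64$. Then $\ell D\le n/8$ and $n/(8D)\ge\ell m$. We split each sum over $s$.

- The terms with $|s|>n/8$ have total absolute mass at most $|P|_1C^\ell\vartheta e^{-\ell m}$.
- A term $z^sP(z^{\pm1})$ with $|s|\le n/8$ is unaffected by the restriction. Apply Lemma S3 with $D'=\ell D$ and $k=\ell m$. The image of the term under $\mathcal K$ has norm at most $|P|_1(C\sqrt{\ell m^3}/\tau_0)^{\ell m}$. This is at most $|P|_1e^{-\ell m}$ when $c_2$ is small.

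Thus $|\mathcal K(\tilde\mu-\mu)|_1\le C^\ell\vartheta e^{-\ell m}$. Since also $|\mathcal K(\tilde\mu-\mu)|\le CM\vartheta\,\mathcal K\mu$ pointwise,
$$
\sum\big(\sqrt{\mathcal K\tilde\mu}-\sqrt{\mathcal K\mu}\big)^2\le\sum\frac{\{\mathcal K(\tilde\mu-\mu)\}^2}{\mathcal K\mu}\le C_3^\ell\,\vartheta^2e^{-\ell m}.
$$
The masses are at least one, so normalization multiplies this bound by at most four.

**Choice of $\ell$ and $m$.** Take
$$
\ell=\lfloor c_3\min(L_0,\tau_0^2)\rfloor,\qquad m=\lfloor(c_2\tau_0^2/\ell)^{1/3}\rfloor .
$$
Choose $c_3$ small, and suppose that $L_0$ and $\tau_0$ exceed a large constant. Then $\ell\ge1$, conditions (5) and (6) hold, and $m\ge2\log C_3$. Also
$$
\ell m\ge c\,\tau_0^{2/3}\min(L_0,\tau_0^2)^{2/3}=c\,\Psi(\tau_0,L_0).
$$
The squared Hellinger distance per subject is therefore at most $C\vartheta^2e^{-c\Psi(\tau_0,L_0)}$.

If $\tau_0$ is below that constant, then $\Psi$ is bounded. In this case use the construction with no confounders, $S\equiv0$ and $F=\tilde F=1$. Claims 1–3 follow as before, and $|\tilde\mu-\mu|\le C\vartheta\mu$ gives the same Hellinger bound.

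Squared Hellinger distance is subadditive over independent subjects, and it bounds squared total variation. Since $\vartheta^2=9\delta^2/n'$, claim 4 follows. ∎

### S2.3 Proof of Corollary 1

Theorem 1 gives both upper bounds, with $\tau^2=K$ in (b). Note that $L+\Psi(\tau,L)\asymp L+(\tau L)^{2/3}$, because $\tau^2\le L$ implies $(\tau L)^{2/3}\le L$.

For the lower bounds, let $n'$ be the largest odd integer not exceeding $K/2$. For large $K$ we have $L_0\ge C$, $L_0\asymp L$ and $c/d^2\ge K^{-3}$. By claims 3 and 4 of Theorem 2, no estimator succeeds with probability $2/3$ under both models.

In (a), let $n$ be the largest even integer not exceeding $\tau^2/(2\varepsilon)$, so that $n\le K/2$. Both models satisfy (C4), since $\varepsilon(n+9\delta^2)\le\tau^2$. Also $\tau_0^2\ge\tau^2/2-1$. Hence $\log N^*\ge c\{L+\Psi(\tau,L)\}$.

In (b), each attribute shares an item with fewer than $s^2$ others. Greedy selection gives an even $n\le K/2$, with $n\ge cK$, of attributes no two of which share an item. Every category probability is bounded below by a constant depending on $c_0$ and $s$, and each attribute affects at most $s$ items. The selected attributes are therefore $\varepsilon$-confusable for a constant $\varepsilon>0$. Thus $\tau_0^2\asymp K$. ∎

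## S3 Proof of Proposition 2

**Removing the Dirichlet prior.** Let $\ell_i(\eta)$ be the log-likelihood of subject $i$ when $\pi^{(2)}$ is uniform, and let $\bar E$ denote expectation in that model. After integrating out the Dirichlet prior, an assignment of exogenous profiles has weight proportional to $\prod_an_a!$, where $n_a$ counts the subjects with profile $a$. The marginal likelihood of $\eta$ is thus proportional to
$$
\exp\Big\{\sum_i\ell_i(\eta)\Big\}\;\bar E\Big[\prod_an_a!\ \Big|\ \text{data},\eta\Big].
$$

Under $\bar E$, the subjects' profiles are independent given the data. The odds of any exogenous attribute, given the responses and the other exogenous attributes, lie in $[1/C,C]$ uniformly in $\eta$. Each profile therefore has conditional probability at most $q^K$, for a constant $q<1$.

Write $\prod_an_a!$ as the product over subjects of one plus the number of earlier subjects with the same profile. Successive conditioning shows that its expectation lies between 1 and $(1+Nq^K)^N$. This upper bound tends to 1. So the marginal likelihood is proportional to $\{1+o(1)\}\exp\sum_i\ell_i(\eta)$, uniformly in $\eta$.

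**The expected score is nonzero.** Write $\alpha_1,\alpha_2$ for the correlated attributes and $A$ for the endogenous attribute. Let $\mathbf Y_1,\mathbf Y_2,\mathbf Y_A$ be their item vectors. Consider the linear predictors $\alpha_1+t(\alpha_2-\frac12)$. The change in $\ell_i$ along this path involves only those items, so its law does not depend on $K$. Its derivative at $t=0$ is $R_1R_2$, where
$$
R_1=\bar E[A-\sigma(\alpha_1)\mid\mathbf Y_1,\mathbf Y_A],\qquad R_2=\bar E[\alpha_2-\tfrac12\mid\mathbf Y_2].
$$
The uniform model gives the true laws of $(\alpha_1,A,\mathbf Y_1,\mathbf Y_A)$ and of $(\alpha_2,\mathbf Y_2)$. Hence $E[R_2\mid\alpha_2]=c(\alpha_2-\frac12)$ for some $c>0$, and
$$
E[R_1R_2]=\tfrac c2\,E[R_1(\alpha_1-\tfrac12)].
$$

Given $\mathbf Y_1$, the variable $R_1$ has mean zero. Both $R_1$ and $E[\alpha_1\mid\mathbf Y_1,\mathbf Y_A]$ are then strictly increasing affine functions of the nonconstant variable $P(A=1\mid\mathbf Y_1,\mathbf Y_A)$. Their conditional covariance is positive, so $E[R_1R_2]>0$.

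**Conclusion.** Some fixed point $\eta'$ on the path satisfies $E[\ell_i(\eta')-\ell_i(\eta^*)]=4r>0$. Each $\ell_i$ is 1-Lipschitz in the $\ell_1$ norm. Consider the $\ell_1$ balls of radius $r$ about $\eta'$ and $\eta^*$. By the law of large numbers, with probability tending to one, the minimum of $\sum_i\ell_i$ on the first ball exceeds its maximum on the second by at least $rN$.

The first ball has prior mass at least $e^{-CK\log K}=e^{-o(N)}$. The second therefore has posterior mass at most $e^{-rN+o(N)}$. ∎
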